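\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sB}{\mathsf{B}}
\renewcommand{\epsilon}{\varepsilon}

\title{Hitchhikers and Hubs:\\ Scale-Free Affiliation Networks from Best-Response Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the affiliation game of Borgs, Chayes, Ding and Lucier, an event with $\ell$ guests costs its host $b+c\ell$, two agents are linked when they meet often enough, and a link is worth $a$ to each endpoint. The game has so many equilibria that heavy-tailed degrees are possible but not predicted. Its authors asked which networks appear when agents arrive over time and play best responses.

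We answer this question for a growth process with no built-in preference for popular agents. Suppose that $1/2<a/c<1$ and $0<b<2a-c$. Each arrival is a pair of agents, with probability $p\in(0,1)$, or a single agent. It picks one incumbent uniformly at random, and each newcomer holds an event with her (and with his partner, if any) at half the rate needed for a link. The incumbents then best respond in random order. A single's event is temporary: he waits for the incumbents to settle, and tries again if he is left without links. The waiting rule can be dropped if singles value a link at less than $c/2$.

We prove that every arrival ends in a strict Nash equilibrium. The resulting network is connected, has at most logarithmic diameter, has clustering coefficient bounded away from zero, and has power-law degrees with exponent $(1+p)/(2p\rho)$. Here $\rho\in(1/2,1)$ is an absolute constant, the decay rate of the avalanche of best responses set off by a newcomer. These avalanches also cause communities to grow by linear preferential attachment, up to constant factors.
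\end{abstract}

\section{Introduction}

Social networks tend to have short paths, many triangles and heavy-tailed degrees. Random growth models reproduce these features by postulating a rule, such as preferential attachment or copying, that gives new links to those who already have many. A strategic theory aims for more. It should begin with what agents want, and derive both the features and the rule.

Borgs, Chayes, Ding and Lucier \cite{BCDL10} proposed a game in which agents choose events rather than links. The host of an event pays for it, everyone present meets everyone else, and two agents who meet often enough become friends. They showed that a connected equilibrium network of average degree $\bar d$ has clustering coefficient at least $1/(2\bar d)$. They also built equilibria that realize, up to bounded error, a wide class of degree sequences. This class contains both power laws and regular sequences, so equilibrium alone says little about degrees. The first open problem of \cite{BCDL10} is therefore one of selection: if newcomers keep arriving and starting events, and the population reacts by best responses, what does the network look like?

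In this paper we solve a growth model of this kind. Newcomers choose their contact uniformly at random, nobody copies anybody, and there is no underlying geometry. Hubs form nonetheless, for a reason specific to this game. Suppose that a newcomer $x$ invites an incumbent $u$ half as often as a friendship requires. Then $u$ profits by supplying the other half. Because each event has a fixed cost, she does so by adding $x$ to the party that she already holds. Her guests now meet $x$ half as often as a friendship requires, so they invite $x$ to their own parties, and so on. Meanwhile, anyone who finds that others are paying for her link with $x$ withdraws her invitation and hitchhikes. We call this wave of invitations and withdrawals an \emph{avalanche}.

An avalanche can leave $x$ in a community far from his contact. The chance of this decays exponentially with the distance. However, an old community can be reached from very many places, and the balance between these two effects is a power law.

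\paragraph{Results}
We work in the range $1/2<a/c<1$ and $0<b<2a-c$. A fraction $p\in(0,1)$ of the arrivals are pairs, who host an event together. The rest are singles, who hold a temporary event and repeat the attempt until they have a friend. Our results hold in two versions of the process, defined in Section~\ref{sec:model}. In one, all agents are identical, as in \cite{BCDL10}, and a single waits for the incumbents to settle before he optimizes. In the other, singles value links at less than $c/2$, and everybody best responds in uniformly random order without restriction.

We first show that each arrival ends in a strict Nash equilibrium, whose network is a union of overlapping cliques that we call clubs (Theorem~\ref{thm:dyn}). We then prove that an avalanche leaves the newcomer in the $j$-th club on its path with probability $\rho^{j+o(j)}$, for an absolute constant $\rho\in(1/2,1)$ (Theorem~\ref{thm:rho}). This is the main technical step. Best responses are not monotone, and an agent may change her mind many times, so the stages of an avalanche are not independent trials.

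The shape of the network $G_n$ after $n$ arrivals is governed by
\begin{equation}\label{eq:beta}
\beta=\frac{2p}{1+p}\,\rho .
\end{equation}
For $d$ between a large constant and $n^{\beta-\epsilon}$, there are $nd^{-1/\beta\pm\epsilon}$ clubs of size at least $d$ and $nd^{1-1/\beta\pm\epsilon}$ agents of degree at least $d$, with probability at least $1-\epsilon$ (Theorem~\ref{thm:deg}). Thus the degree exponent is $1/\beta$. It does not depend on $a$, $b$ or $c$ within our range, and as $p$ varies it takes every value in $[2,\infty)$. When $p>1/(4\rho-1)$, the network densifies and has $n^{2\beta+o(1)}$ edges (Corollary~\ref{cor:edges}). For every $p$, the diameter is $O(\log n)$ and the clustering coefficient is asymptotically at least $p/(1+p)$, even when the bound $1/(2\bar d)$ tends to zero (Theorem~\ref{thm:small}). Finally, the probability that the next newcomer joins a given club $C$ is eventually within constant factors of $|C|/n$ (Theorem~\ref{thm:pa}). Preferential attachment is thus a consequence of the agents' incentives.

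\paragraph{Related Work}
The game, the growth question, and the observation that fixed costs lead an agent to merge her events are all due to \cite{BCDL10}. Preferential attachment is an assumption in the model of Barab\'asi and Albert \cite{BA99}. Lattanzi and Sivakumar \cite{LS09} grow an affiliation network by a prescribed copying rule. They obtain power laws, small diameter, and the densification observed by Leskovec, Kleinberg and Faloutsos \cite{LKF05}. Our results give these phenomena a strategic origin.

Several authors derive preferential attachment from optimization. Berger et al.\ \cite{BBCDK04} obtain it, with a cutoff, from a geometric trade-off. Avin et al.\ \cite{ACFLP18} obtain it as the equilibrium of a game among arriving nodes who care about their future degree. Both models produce trees, and links are never reconsidered. The navigation game of Guly\'as et al.\ \cite{GBKRK15} has clustered scale-free equilibria when the agents are placed at random in the hyperbolic plane. Closest in aim is the game of Bil\`o et al.\ \cite{BFLLM21}, who give experimental evidence that its dynamics produce power laws, clustering and small diameter.

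It is well known that exploring a network from a uniformly random vertex can favor hubs \cite{KR01,Vazquez03,JR07}. Banerjee, Bhamidi and Huang \cite{BBH22} analyze trees in which a newcomer walks a prescribed random distance toward the root. Percolation on a uniform attachment tree also has power-law cluster sizes; see Gu and Yuan \cite{GY24}. Sections~\ref{sec:net} and~\ref{sec:deg} use this idea, together with the standard branching process embedding found in those two papers. In our model the newcomer does no exploring, and the distance that he travels has to be derived from the game. The incumbents' decisions about him form a public goods game on a directed network, of the kind studied by Papadimitriou and Peng \cite{PP21}.

\section{A Model of Network Growth}\label{sec:model}

We begin with the game of \cite{BCDL10}. A strategy for an agent $v$ is a finite list of \emph{events} $P_{v,i}$, which are sets of agents, with \emph{rates} $r_{v,i}>0$. Two agents are \emph{linked} if the events that contain both of them have total rate at least $1$. We identify strategies that differ only by splitting an event into identical copies.

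\paragraph{Utility Model}
Fix $b,c>0$. The utility of $v$ is
\[
\mathcal U_v=a_v\deg(v)-\sum_i r_{v,i}\bigl(b+c\,|P_{v,i}\setminus\{v\}|\bigr).
\]
We call $v$ \emph{sociable} if $(b+c)/2<a_v<c$, and \emph{unsociable} if $0<a_v<c/2$. In \cite{BCDL10} all agents have the same benefit $a$, and they are sociable exactly when $1/2<a/c<1$ and $b<2a-c$. Unequal benefits are suggested there as an extension. A Nash equilibrium is \emph{strict} if each agent's strategy is her only best response.

\paragraph{Arrivals}
Fix $p\in(0,1)$. We start with two sociable \emph{founders}, each holding the event that consists of the two of them, at rate $1/2$. Arrivals are handled one at a time, and their types are independent.
\begin{itemize}
\item With probability $p$, a \emph{pair} $x,x'$ of sociable agents arrives. They pick a uniformly random incumbent $u$, and each holds the event $\{x,x',u\}$ at rate $1/2$.
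\item With probability $1-p$, a \emph{single} $x$ arrives and makes an \emph{attempt}. He picks a uniformly random incumbent $u$ and holds the event $\{x,u\}$, his \emph{housewarming}, at rate $1/2$.
\end{itemize}
We call $u$ the \emph{contact}. The dynamics below then run until they stop. A single who is left with no link makes a new attempt with a fresh random contact. We write $G_n$ for the network after $n$ completed arrivals.

\paragraph{Dynamics}
Each agent has an independent Poisson clock of rate $1$. When it rings, she switches to a best response among all strategies of the game. We consider two versions.
\begin{itemize}
\item \emph{Unrestricted play.} Singles are unsociable. Every agent, including the newcomer, follows the rule above, and the dynamics stop at a Nash equilibrium.
\item \emph{Identical agents.} All agents are sociable, with the same benefit $a$. During his own attempt, a single ends the housewarming at his first ring and ignores later rings. The attempt stops when the housewarming is over and every incumbent is playing a best response. In all other situations, play is as in the first version.
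\end{itemize}
We will see that the two versions give the same law for $(G_n)$.

\section{Characterization of the Dynamics}

We first determine the best responses. They are unique, so no tie-breaking rule is needed, and they keep all rates equal to $1/2$.

\begin{fact}\label{fact:br}
Suppose that all events held by agents other than $v$ have rate $1/2$. Let $U$ be the set of other agents whom $v$ meets in exactly one of these events. If $v$ is sociable and $U\ne\emptyset$, her unique best response is to hold $U\cup\{v\}$ at rate $1/2$. If $U=\emptyset$ or $v$ is unsociable, her unique best response is to hold no event.
\end{fact}

\begin{proof}
The links that $v$ does not get for free are those to $U$, which need rate $1/2$ from her, and those to agents she never meets, which need rate $1$. Suppose that her events create $k$ links of the first kind and $m$ of the second. If $k+m=0$, any event is a pure loss. Otherwise her events have total rate at least $1/2$, and her gain over holding no event is at most
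\[
k(a_v-c/2)+m(a_v-c)-b/2 .
\]
This is negative if $v$ is unsociable or $k=0$. If $v$ is sociable and $U\ne\emptyset$, it is uniquely maximized at $k=|U|$ and $m=0$, where it is positive. To attain this value she must use total rate exactly $1/2$, attend every event together with all of $U$, and invite nobody else.
\end{proof}

A \emph{club} is a set $C$ of agents with two sociable members, its \emph{hosts}, each of whom holds the event $C$ at rate $1/2$. In a \emph{club configuration}, all events are of this form and nobody hosts two clubs. The network is then the union of the cliques on the clubs. The configuration is \emph{proper} if, whenever $h$ hosts $C$ and $u\in C\setminus\{h\}$, no other club contains both $h$ and $u$.

\begin{cor}\label{cor:club}
Every proper club configuration is a strict Nash equilibrium.
\end{cor}

\begin{proof}
An agent who is not a host meets every other agent in an even number of events. At events held by others, a host of $C$ meets each other member of $C$ exactly once, and everyone else an even number of times. Apply Fact~\ref{fact:br}.
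\end{proof}

A pair founds the club $C=\{x,x',u\}$. If its contact $u$ hosts a club, we call that club the \emph{parent} of $C$. A parent is older than its child. The \emph{chain} of $C$ is the sequence $C_1=C,C_2,\dots,C_{\ell(C)}$ obtained by passing to the parent for as long as there is one.

We next define the \emph{avalanche}, a Markov process on levels $0,1,2,\dots$ that will describe the reaction along a chain. Level $0$ has output $I_0=1$ until a rate-$1$ clock rings, and $I_0=0$ afterwards. Level $j\ge1$ has two bits $\xi_j,\eta_j$, initially zero, with \emph{output} $I_j=\xi_j+\eta_j$ and \emph{input} $I_{j-1}$. Each bit has its own rate-$1$ clock, and is updated at its rings by
\begin{equation}\label{eq:rule}
\xi_j\leftarrow\one_{\{I_{j-1}+\eta_j=1\}},\qquad \eta_j\leftarrow\xi_j .
\end{equation}
Write $\sO,\sA,\sF,\sB$ for the states $(\xi_j,\eta_j)=(0,0),(1,0),(1,1),(0,1)$. The transitions, each of rate $1$, are as follows.
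\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & from $\sO$ & from $\sA$ & from $\sF$ & from $\sB$\\ \hline
input $0$ & none & to $\sF$, to $\sO$ & none & to $\sO$, to $\sF$\\
input $1$ & to $\sA$ & to $\sF$ & to $\sB$ & to $\sO$\\
input $2$ & none & to $\sF$, to $\sO$ & to $\sB$ & to $\sO$\\ \hline
\end{tabular}
\end{center}
No level is affected by later levels. Under constant input $0$, a level is absorbed in $\sO$ or $\sF$, and under constant input $2$ it is absorbed in $\sO$. By induction, every level almost surely changes state finitely often, and the set $S$ of levels that end in $\sF$ contains no two consecutive integers. Put
\[
q_j=\P(j\in S),\qquad j\ge1.
\]
We have $q_1>0$, since the clocks of $\xi_1$, $\eta_1$ and level $0$ may ring in that order before any of them rings twice.

\begin{theorem}\label{thm:dyn}
In either version, almost surely every arrival is completed after finitely many strategy changes. It ends in a proper club configuration, and hence in a strict Nash equilibrium. Moreover:
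\begin{enumerate}
\item A pair founds its club and changes nothing else.
\item An attempt whose contact is not a host has no lasting effect.
\item An attempt whose contact hosts $C$ adds the single to the clubs $C_j$ with $j\in S$ and $j\le\ell(C)$, where $S$ comes from an independent avalanche. It has no other lasting effect.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction over arrivals and attempts. By the inductive hypothesis, past singles are not hosts. So the only hosts who belong to a club are its own two hosts and possibly the contact of its founding pair.

The club of a new pair contains just one incumbent. The new configuration is therefore proper, and nobody moves.

Now consider an attempt by $x$ with contact $u$. We claim that throughout the attempt, each host of a club $C$ holds $C$ or $C\cup\{x\}$, and each other incumbent $v$ holds $\{v,x\}$ or nothing, always at rate $1/2$. Indeed, while this is so, the meetings among incumbents are unchanged. By Fact~\ref{fact:br}, an incumbent who revises keeps her old guests, and she invites $x$ exactly when she is sociable and meets $x$ in one event held by others. This proves the claim. An event $\{v,x\}$ held by a non-host affects no other incumbent, so we may study the hosts by themselves.

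If $u$ is not a host, no host ever invites $x$. Otherwise let $C_1,\dots,C_\ell$ be the chain of the club that $u$ hosts. Set $u_1=u$, let $u_{j+1}$ be the contact of the pair that founded $C_j$, for $j<\ell$, and let $v_j$ be the co-host of $u_j$. No other host belongs to a club of the chain, so no other host ever meets or invites $x$. Among the clubs of the chain, $v_j$ belongs only to $C_j$, and $u_j$ belongs only to $C_j$ and (for $j>1$) to $C_{j-1}$. Let $\xi_j$ and $\eta_j$ indicate that $u_j$ and $v_j$ invite $x$, and let $I_0$ indicate that the housewarming is on. At events held by others, $u_j$ meets $x$ exactly $I_{j-1}+\eta_j$ times, and $v_j$ meets him $\xi_j$ times. So these bits follow \eqref{eq:rule}.

Once the first $\ell$ levels are absorbed, each non-host meets $x$ an even number of times at events held by others. She therefore drops any event of her own at her next ring. This leaves the club configuration described in the statement. It is proper because $S$ contains no two consecutive integers: if $x$ joins $C_j$, he shares no other club with $u_j$ or $v_j$. Finally, failed attempts change nothing and $q_1>0$, so some attempt succeeds.
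\end{proof}

\section{Properties of Avalanches}

We now determine how far an avalanche travels. Call level $j$ \emph{active} when $I_j=1$; for $j\ge1$ this means that its state is $\sA$ or $\sB$. Let $\sigma_j(t)$ be the indicator of this event, and define
\[
T_j=\int_0^\infty\sigma_j(t)\,dt,\qquad \tau_j=\E T_j .
\]
In particular, $\tau_0=1$.

\begin{theorem}\label{thm:rho}
The limit $\rho=\lim_j q_j^{1/j}$ exists and satisfies $53/104\le\rho\le9/10$. Moreover, there are absolute constants $c_0,c_1>0$ such that for all $j\ge1$,
\[
c_0\tau_j\le q_j\le\tau_j\le c_1\rho^j
\qquad\text{and}\qquad
\tfrac12\tau_{j-1}\le\tau_j\le\tfrac9{10}\tau_{j-1}.
\]
\end{theorem}

We first bound the ratio $\tau_{j+1}/\tau_j$ from both sides. We then show that an avalanche can produce an exact copy of itself further along the chain. We write $\mathcal L$ for the generator of the process. Each computation involves finitely many levels, which form a finite Markov chain.

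\subsection{Decay of Activity}

\begin{fact}\label{fact:upper}
For all $j\ge0$, we have $\tau_{j+1}\le\frac9{10}\tau_j$ and $\E T_j^2\le20\tau_j$.
\end{fact}

\begin{proof}
Define a function $\Phi$ of levels $j$ and $j+1$ by the following table.
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
state of level $j+1$ & $\sO$ & $\sA$ & $\sF$ & $\sB$\\ \hline
level $j$ inactive & $0$ & $1$ & $1$ & $1$\\
level $j$ active & $0$ & $0.9$ & $0.6$ & $0.7$\\ \hline
\end{tabular}
\end{center}
We claim that
\begin{equation}\label{eq:drift}
\mathcal L\Phi+\sigma_{j+1}\le0.9\,\sigma_j .
\end{equation}
Suppose that level $j$ is inactive. Its own moves cannot increase $\Phi$. Level $j+1$ cannot leave $\sO$, and it moves to $\sO$ at rate $1$ when it is active. So $\mathcal L\Phi\le-\sigma_{j+1}$.

Suppose that level $j$ is active, and list the contributions for the states $\sO,\sA,\sF,\sB$ of level $j+1$. The moves of level $j+1$ contribute $(0.9,-0.3,0.1,-0.7)$. Level $j$ becomes inactive at rate at most $2$, which contributes at most $(0,0.2,0.8,0.6)$. Adding $\sigma_{j+1}=(0,1,0,1)$ gives $0.9$ in each case. This proves \eqref{eq:drift}.

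Since $\Phi\ge0$, integrating \eqref{eq:drift} by Dynkin's formula gives, from \emph{any} initial state,
\[
\E T_{j+1}\le0.9\,\E T_j+\Phi(\text{initial state}).
\]
For the avalanche the last term is zero, which gives the first assertion. In general it is at most $1$, and $\E T_0\le1$. Hence $\E T_j\le10$ from every initial state, by induction on $j$. The Markov property now gives
\[
\E T_j^2=2\,\E\int_0^\infty\sigma_j(s)\int_s^\infty\sigma_j(t)\,dt\,ds\le20\tau_j.\qedhere
\]
\end{proof}

\begin{remark}
Every transition of a level starts or ends an active period, and such periods end at rate at most $2$. So the expected number of strategy changes by hosts in one attempt is at most $4\sum_{j\ge1}\tau_j\le36$, whatever the size of the network.
\end{remark}

\begin{fact}\label{fact:lower}
We have $\tau_1=1/2$. For $j\ge1$, we have $q_j\le\tau_j$ and $\tau_{j+1}\ge\frac{53}{104}\tau_j$.
\end{fact}

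\begin{proof}
An update of $\eta_{j+1}$ sets $\sigma_{j+1}$ to $0$. An update of $\xi_{j+1}$ sets $\sigma_{j+1}$ to $0$, $1$ or $\eta_{j+1}$, according as $I_j$ is $0$, $1$ or $2$. Thus, for $j\ge0$,
\[
\mathcal L\sigma_{j+1}=\sigma_j+\eta_{j+1}\one_{\{I_j=2\}}-2\sigma_{j+1}.
\]
Since $\sigma_{j+1}$ starts and ends at zero, integration gives
\begin{equation}\label{eq:half}
2\tau_{j+1}=\tau_j+Y_j,
\end{equation}
where $Y_j$ is the expected time for which $I_j=2$ and $\eta_{j+1}=1$. As $Y_0=0$, we get $\tau_1=1/2$.

Now let $j\ge1$, and let $t_{\sA}$ and $t_{\sB}$ be the expected times that level $j$ spends in $\sA$ and $\sB$. The bit $\eta_j$ turns on at rate $1$ in $\sA$ and off at rate $1$ in $\sB$. So $q_j=t_{\sA}-t_{\sB}$, while $\tau_j=t_{\sA}+t_{\sB}$. It follows that $q_j\le\tau_j\le2t_{\sA}$.

Write $t_{\sA\sO}$ for the expected time that levels $(j,j+1)$ spend in $(\sA,\sO)$, and similarly for other pairs of states. For a set of pairs that cannot contain the final pair, every entry is followed by an exit. The pair $\sA\sA$ is entered from $\sA\sO$ at rate $1$ and left at rate at most $3$. The pair $\sA\sF$ is entered from $\sA\sA$ at rate $1$ and left at rate at most $3$. The set $\{\sF\sF,\sF\sB\}$ is entered from each of $\sA\sF$ and $\sA\sB$ at rate $1$, and left at rate at most $2$. Therefore
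\[
t_{\sA\sO}\le3t_{\sA\sA},\qquad t_{\sA\sA}\le3t_{\sA\sF},\qquad t_{\sA\sF}+t_{\sA\sB}\le2Y_j .
\]
Hence $\tau_j\le2t_{\sA}\le26(t_{\sA\sF}+t_{\sA\sB})\le52Y_j$, and \eqref{eq:half} completes the proof.
\end{proof}

\subsection{Restarting an Avalanche}

The history of a distant level can be complicated. The next fact shows that the three levels after it can erase that history, at the cost of only a constant factor.

\begin{fact}\label{fact:restart}
There is an absolute constant $c_2>0$ such that for all $i,j\ge0$,
\[
q_{i+2}\ge c_2\tau_i\qquad\text{and}\qquad\tau_{i+j+3}\ge c_2\tau_i\tau_j .
\]
\end{fact}

\begin{proof}
Condition on the entire history of levels $0,\dots,i$, which is independent of the clocks of later levels. Let $J$ be the set of times at which level $i$ is active. It has measure $T=T_i$. Let $\mathcal R$ be the event that the following all occur.
\begin{enumerate}
\item The clock of $\xi_{i+1}$ rings exactly once in $J$. Call this time $s$.
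\item Counting only time after $s$ and outside $J$, this clock is silent for the first unit of time and rings during the second. Call the first such ring $s'$, so that $s+1\le s'\le s+T+2$.
\item The clock of $\xi_{i+2}$ rings in $(s,s+1)$.
\item The clocks of $\eta_{i+1}$, $\eta_{i+2}$ and $\xi_{i+3}$ are silent in $[s,s']$.
\end{enumerate}
The conditional probability of $\mathcal R$ is at least
\[
Te^{-T}\cdot e^{-1}(1-e^{-1})\cdot(1-e^{-1})\cdot e^{-3(T+2)}\ge e^{-8}\,Te^{-4T}.
\]
By Jensen's inequality for the size-biased law of $T$, and by Fact~\ref{fact:upper},
\[
\P(\mathcal R)\ge e^{-8}\,\E\bigl[Te^{-4T}\bigr]\ge e^{-8}\tau_i\exp\bigl(-4\,\E T^2/\tau_i\bigr)\ge e^{-88}\tau_i .
\]

On $\mathcal R$, level $i+1$ is in $\sA$ during $[s,s')$ and in $\sO$ at all other times. It cannot leave $\sO$ again, because the clock of $\xi_{i+1}$ has no further ring in $J$. At time $s'$, level $i+2$ is in $\sA$ and all later levels are in $\sO$. The time $s'$ is determined by the clocks of levels up to $i+1$, and $\mathcal R$ places no condition on the clocks of later levels after $s'$. Those clocks are therefore still independent Poisson processes.

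Consider the first four rings after $s'$ among the five clocks of $\xi_{i+2},\eta_{i+2},\xi_{i+3},\eta_{i+3},\xi_{i+4}$. With probability $5^{-4}$ they belong, in order, to
\[
\xi_{i+3},\quad\eta_{i+3},\quad\eta_{i+2},\quad\xi_{i+3}.
\]
Then level $i+3$ moves to $\sA$ and on to $\sF$, level $i+2$ moves to $\sF$, and level $i+3$ moves to $\sB$. Level $i+2$ has input $0$ forever, so it stays in $\sF$. Level $i+3$ has input $2$ forever, so it stays active for an exponential time of mean $1$ and then remains in $\sO$. All later levels are in $\sO$ at the fourth ring. From that moment, levels $i+3,i+4,\dots$ evolve exactly as levels $0,1,\dots$ of a new avalanche. Both inequalities follow, with $c_2=5^{-4}e^{-88}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Put $f(m)=c_2\tau_{m-3}$ for $m\ge3$. Then $f$ is positive, and $f(m+m')\ge f(m)f(m')$ by Fact~\ref{fact:restart}. By Fekete's lemma, $f(m)^{1/m}$ converges to its supremum, which we call $\rho$. Thus $\tau_j^{1/j}\to\rho$ and $\tau_j\le\rho^{j+3}/c_2$. Facts~\ref{fact:upper} and~\ref{fact:lower} give the bounds on $\tau_j/\tau_{j-1}$ and on $\rho$, as well as $q_j\le\tau_j$. Finally, $q_1>0$, and $q_j\ge c_2\tau_{j-2}\ge c_2\tau_j$ for $j\ge2$.
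\end{proof}

\section{Properties of the Growing Network}\label{sec:net}

We now return to $G_n$. Put $\theta=2p/(1+p)$, so that $\beta=\theta\rho<1$. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. The constants may depend on $p$ and on any auxiliary parameters $L,\delta,k$ fixed in a proof.

\subsection{A Continuous-Time Construction}

From now on we regard each arrival as instantaneous, and use time to space out the arrivals. Let $N(t)$ and $K(t)$ be the numbers of agents and clubs at time $t$, and let arrivals occur at rate $N/(1+p)$. Then pairs arrive at rate $\theta N/2$ and singles at rate $(1-\theta)N$. So $N$ is a Markov branching process with $\E N(t)=2e^t$. It has bounded offspring and no deaths, and hence $e^{-t}N(t)$ converges almost surely to a positive finite limit \cite[Chapter III]{AN72}. By the law of large numbers, $K/N\to\theta/2$.

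Let $\pi(C)\in[q_1,1]$ be the probability that $S$ meets $\{1,\dots,\ell(C)\}$. This is the chance that an attempt succeeds when its contact hosts $C$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{(1-\theta)N}{\sum_C\pi(C)},\qquad\text{so that}\qquad
\kappa:=2(1-\theta)\le\Lambda\le\frac{N}{q_1K}.
\end{equation}
The lower bound uses $N\ge2K$. An attempt is equally likely to start at any club, and failed attempts change nothing. By Theorem~\ref{thm:dyn}, we can therefore construct the network from the following independent Poisson processes.
\begin{itemize}
\item From her arrival on, each agent is the contact of a new pair at rate $\theta/2$.
\item From its founding on, each club $D$ receives \emph{tickets} $(t,\lambda,S)$, where $\lambda>0$, with intensity $dt\,d\lambda\,\P(dS)$. A ticket is \emph{used} if $\lambda\le\Lambda(t-)$ and $S$ meets $\{1,\dots,\ell(D)\}$. In that case a single arrives, whose successful contact is a random host of $D$. He joins the clubs $D_j$ with $j\in S$ and $j\le\ell(D)$.
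\end{itemize}

Let $\mathcal G_L$ be the event that for all $t\ge0$,
\[
\Lambda(t)\le L\qquad\text{and}\qquad e^t/L\le K(t)\le N(t)\le Le^t .
\]
The limits above show that $\P(\mathcal G_L)\to1$ as $L\to\infty$. For $n\ge2$, the network $G_n$ has between $n$ and $3n$ agents. So on $\mathcal G_L$, the $n$-th arrival occurs between the times $t^-$ and $t^+$, where $t^\pm=\log n\pm\log(3L)$.

Each club has two hosts, and so acquires children at rate $\theta$. The descendants of a club $C$, including $C$ itself, thus form a Yule process of rate $\theta$. Write $|D|$ for the generation of a descendant $D$, with $|C|=0$, and let
\[
Z(y)=\sum_D q_{|D|+1},
\]
where the sum is over the descendants present when $C$ has age $y$. Since $C=D_{|D|+1}$, singles join $C$ at rate exactly $\Lambda Z$. We prove the following estimate in Appendix~A.

\begin{fact}\label{fact:yule}
Fix an integer $k\ge1$ and $\delta\in(0,\beta)$. For all $y\ge0$, we have $\E Z(y)^k\lesssim e^{k\beta y}$ and $\E Z(y)\gtrsim e^{(\beta-\delta)y}$.
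\end{fact}

\subsection{Preferential Attachment}

Newcomers contact all clubs equally often. They nevertheless join large clubs more often than small ones.

\begin{theorem}\label{thm:pa}
There are constants $c_3,c_4>0$, depending only on $p$, such that almost surely, for every club $C$ and all sufficiently large $n$ (depending on $C$),
\[
c_3\frac{|C|}{n}\le\P\bigl(\text{arrival $n+1$ joins $C$}\bigm|\text{the first $n$ arrivals}\bigr)\le c_4\frac{|C|}{n},
\]
where $|C|$ is the size of $C$ after $n$ arrivals.
\end{theorem}

\begin{proof}
The conditional probability equals $(1-p)Z/\sum_{C'}\pi(C')$, which is eventually $\asymp Z/n$. It remains to show that $Z\asymp|C|$ eventually.

We use the strong law for martingales in the following form. If $X$ is an increasing pure jump process with jumps at most $1$ and continuous compensator $A\to\infty$, then $X/A\to1$ almost surely. (The martingale $X-A$ has predictable quadratic variation at most $A$.)

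The size of $C$ has compensator $\int\Lambda Z$, which diverges because $Z\ge q_1$. By \eqref{eq:Lambda} we have $\Lambda\asymp1$ eventually, and hence $|C|\asymp\int Z$ eventually. Now let $W=\sum_D\tau_{|D|+1}$. Theorem~\ref{thm:rho} gives $W\asymp Z$. It also shows that the compensator $\theta\int\sum_D\tau_{|D|+2}$ of $W$ is $\asymp\int Z$. So eventually $Z\asymp W\asymp\int Z\asymp|C|$, with constants depending only on $p$.
\end{proof}

\subsection{Clustering and Diameter}

As in \cite{BCDL10}, the \emph{clustering coefficient} $\mathcal E(G)$ is the average, over vertices of degree at least two, of the fraction of pairs of their neighbors that are linked.

\begin{theorem}\label{thm:small}
The network $G_n$ is connected, and $\liminf_n\mathcal E(G_n)\ge p/(1+p)$ almost surely. There is a constant $c_5$, depending only on $p$, such that $G_n$ has diameter at most $c_5\log n$ with probability tending to $1$.
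\end{theorem}

\begin{proof}
There are $2(K-1)$ agents who arrived in pairs, and at most $K-1$ agents have been the contact of a pair. So at least $K-1$ agents belong to exactly one club, which has at least three members. The neighbors of each such agent form a clique. Hence $\mathcal E(G_n)\ge(K-1)/N\to p/(1+p)$.

For the diameter, form a forest on the agents, rooted at the two founders, by attaching each newcomer to his (successful) contact. A member of a pair is linked to his contact. A single who joins $C_j$ is linked to the host $u_j$ from the proof of Theorem~\ref{thm:dyn}, and $u_1,u_2,\dots$ are his successive ancestors in the forest. Thus every agent other than the founders is linked to a proper ancestor. It follows that $G_n$ is connected, with diameter at most one more than twice the height of the forest.

Each agent gains children in the forest at mean rate at most $1+\Lambda$. Let $M=2+2/(\theta q_1)$, so that $1+\Lambda\le M$ eventually. Given $\epsilon>0$, choose $L$ and $t_0$ such that, with probability at least $1-\epsilon$, the event $\mathcal G_L$ holds and $1+\Lambda(t)\le g(t)$ for all $t$. Here $g=1+L$ before $t_0$ and $g=M$ afterwards. Stop the process if the bound on $1+\Lambda$ ever fails, and let $h_m(t)$ be the expected number of agents at depth $m$ in the stopped process. Then $h_0=2$ and $h_{m+1}(t)\le\int_0^tg\,h_m$, so
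\[
h_m(t^+)\le\frac{2}{m!}\Bigl(\int_0^{t^+}g\Bigr)^m\le2\Bigl(\frac{e\,(M\log n+O(1))}{m}\Bigr)^m .
\]
This tends to zero for $m=\lceil3M\log n\rceil$. Since $\epsilon$ was arbitrary, we may take $c_5=7M$.
\end{proof}

\section{The Degree Sequence}\label{sec:deg}

We now show that club sizes and degrees follow power laws over nearly their whole range.

\begin{theorem}\label{thm:deg}
Fix $p\in(0,1)$, let $\beta$ be as in \eqref{eq:beta}, and let $0<\epsilon<\beta$. There is $d_0$ such that for all sufficiently large $n$, with probability at least $1-\epsilon$, the following hold in $G_n$ for every $d$ with $d_0\le d\le n^{\beta-\epsilon}$:
\begin{align*}
n\,d^{-1/\beta-\epsilon}&\le\bigl|\{C:|C|\ge d\}\bigr|\le n\,d^{-1/\beta+\epsilon},\\
n\,d^{1-1/\beta-\epsilon}&\le\bigl|\{v:\deg(v)\ge d\}\bigr|\le n\,d^{1-1/\beta+\epsilon}.
\end{align*}
\end{theorem}

\begin{proof}
Fix $L$ with $\P(\mathcal G_L)\ge1-\epsilon/3$. Clubs and degrees only grow. So it suffices to prove the upper bounds at time $t=t^+$ and the lower bounds at time $t^-$. Note that $e^{t^\pm}\asymp n$.

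\smallskip
\noindent{\bf Step 1: Bounding the number of large clubs.}
For a club $C$, count the tickets received by its descendants $D$ up to time $t$ that have $\lambda\le L$ and $|D|+1\in S$. Let $X(C)$ be this count plus $3$. On $\mathcal G_L$ we have $|C|\le X(C)$.

Given the history up to the founding of $C$, the law of $X(C)$ depends only on the age $y$ of $C$ at time $t$. Let $X_y$ have this law. Given the Yule process, $X_y-3$ is Poisson with mean $L\int_0^yZ$. Fact~\ref{fact:yule} and Minkowski's inequality give
\begin{equation}\label{eq:mom}
\E X_y^k\lesssim e^{k\beta y}\qquad\text{for each fixed integer }k\ge1 .
\end{equation}
Clubs are founded at time $s$ at mean rate $(\theta/2)\E N(s)=\theta e^s$. Hence, for any $f\ge0$,
\begin{equation}\label{eq:sum}
\E\sum_Cf(X(C))=\E f(X_t)+\theta\int_0^te^{t-y}\,\E f(X_y)\,dy .
\end{equation}
Fix $k>1/\beta$ and put $y_0=(\log d)/\beta$. By \eqref{eq:mom}, $\P(X_y\ge d)\lesssim\min\{1,e^{k\beta(y-y_0)}\}$. With $f=\one_{[d,\infty)}$, both terms in \eqref{eq:sum} are then $\lesssim e^{t-y_0}$. This gives the first estimate below. The second follows by summing the first, since $1/\beta>1$:
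\begin{equation}\label{eq:clubs}
\E\bigl|\{C:X(C)\ge d\}\bigr|\lesssim nd^{-1/\beta},\qquad
\E\sum_CX(C)\one_{\{X(C)\ge d\}}\lesssim nd^{1-1/\beta}.
\end{equation}

\smallskip
\noindent{\bf Step 2: Bounding the number of memberships.}
An agent enters clubs only on arrival and as the contact of a pair. A member of a pair enters one club on arrival. A single who enters at least $m$ clubs on arrival has a ticket with $\max S\ge m$, and $\P(\max S\ge m)\le\sum_{j\ge m}q_j\lesssim0.9^m$. The expected number of such tickets with $\lambda\le L$, up to time $t$, is $\lesssim n\,0.9^m$.

Let $H_v$ be the number of pairs whose contact is $v$. For an agent of age $y$, it is Poisson with mean $\theta y/2$, so $\E2^{H_v}\le e^{y/2}$. Agents arrive at time $s$ at mean rate $2e^s$, and therefore
\[
\E\sum_v2^{H_v}\le2e^{t/2}+\int_0^t2e^{t-y}e^{y/2}\,dy\lesssim n .
\]
Combining these bounds, we have for $m\ge2$
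\begin{equation}\label{eq:memb}
\E\Bigl[\bigl|\{v:v\text{ is in at least }2m\text{ clubs}\}\bigr|\,\one_{\mathcal G_L}\Bigr]\lesssim n\,0.9^m .
\end{equation}

\smallskip
\noindent{\bf Step 3: The upper bounds.}
An agent of degree at least $d$ belongs either to at least $d^\delta$ clubs or to a club of size at least $d^{1-\delta}$. For small enough $\delta>0$, \eqref{eq:clubs} and \eqref{eq:memb} therefore give
\[
\E\Bigl[\bigl|\{v:\deg(v)\ge d\}\bigr|\,\one_{\mathcal G_L}\Bigr]\lesssim nd^{1-1/\beta+\epsilon/4}.
\]
Apply Markov's inequality to this bound and to \eqref{eq:clubs}. For a given $d$, the probability that $\mathcal G_L$ holds and one of the upper bounds fails, with $\epsilon/2$ in place of $\epsilon$, is $\lesssim d^{-\epsilon/4}$. Summed over all powers of two $d\ge d_0/2$, this is at most $\epsilon/3$ when $d_0$ is large. Rounding down to a power of two gives the upper bounds for all $d\ge d_0$, again for large $d_0$.

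\smallskip
\noindent{\bf Step 4: The lower bounds.}
Choose $\delta>0$ so small that $\alpha=(1+2\delta)/(\beta-\delta)$ satisfies $\alpha<1/\beta+\epsilon/2$ and $\alpha(\beta-\epsilon)<1$. By Fact~\ref{fact:yule}, $\E Z(y)\ge c_6e^{(\beta-\delta)y}$ for some $c_6>0$. Let $d\in[d_0,2n^{\beta-\epsilon}]$ be a power of two. Define $y$ and $s$ by
\[
\kappa c_6e^{(\beta-\delta)y}=4d,\qquad s=t^--y-1 .
\]
Both are positive when $d_0$ and $n$ are large.

Condition on the history up to time $s$. For each club $C$ present then, its \emph{family} consists of $C$ and those descendants whose line of descent from $C$ uses only clubs founded after $s$. The families are disjoint. They are independent Yule processes of rate $\theta$, with independent tickets. Call $C$ \emph{rich} if, during $[s+y,t^-]$, the members $D$ of its family receive in total at least $d$ tickets with $\lambda\le\kappa$ and $|D|+1\in S$. By \eqref{eq:Lambda}, each such ticket is used and brings a new single into $C$.

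By the Paley--Zygmund inequality and Fact~\ref{fact:yule},
\[
\P\bigl(\kappa Z(y)\ge2d\bigr)\ge\P\bigl(Z(y)\ge\tfrac12\E Z(y)\bigr)\ge\frac{(\E Z(y))^2}{4\,\E Z(y)^2}\gtrsim e^{-2\delta y}.
\]
When a family has $\kappa Z(y)\ge2d$, its number of qualifying tickets dominates a Poisson variable of mean $2d$, which is at least $d$ with probability at least $1/2$. So the clubs are rich independently, each with probability $\gtrsim e^{-2\delta y}$. If $K(s)\ge e^s/L$, the number of rich clubs is binomial with mean
\[
\gtrsim e^{s-2\delta y}\asymp nd^{-\alpha}\gtrsim n^{1-\alpha(\beta-\epsilon)}.
\]
This is a positive power of $n$. Apply Chebyshev's inequality and a union bound over the $O(\log n)$ values of $d$. On $\mathcal G_L$, outside an event of probability $o(1)$, there are $\gtrsim nd^{-\alpha}$ rich clubs for every such $d$.

Each rich club contains $d$ singles brought in by tickets of its own family, and each of them has degree at least $d$. Different families bring in different singles. Hence there are $\gtrsim nd^{-\alpha}$ clubs of size at least $d$, and $\gtrsim nd^{1-\alpha}$ agents of degree at least $d$. Rounding up to a power of two, and taking $d_0$ large, completes the proof.
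\end{proof}

\begin{cor}\label{cor:edges}
The maximum degree of $G_n$ is $n^{\beta+o(1)}$ and its number of edges is $n^{\max\{1,2\beta\}+o(1)}$, where the $o(1)$ terms tend to zero in probability. If $\beta<1/2$, the average degree is bounded in probability.
\end{cor}

\begin{proof}
Theorem~\ref{thm:deg} gives a clique of size at least $n^{\beta-\epsilon}$ with probability at least $1-\epsilon$. Together with connectedness, this proves the lower bounds. For the upper bounds, work on $\mathcal G_L$. By \eqref{eq:clubs} and \eqref{eq:memb}, outside an event of probability $o(1)$, no club has more than $n^{\beta+\epsilon}$ members and no agent is in more than $n^\epsilon$ clubs. This bounds the maximum degree. The number of edges is at most $\sum_CX(C)^2$. By \eqref{eq:mom} and \eqref{eq:sum}, this sum has expectation $\lesssim n^{2\beta}+n\int_0^{t^+}e^{(2\beta-1)y}\,dy$. Apply Markov's inequality and let $L\to\infty$.
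\end{proof}

\begin{remark}
As $p$ ranges over $(0,1)$, $\beta$ ranges over $(0,\rho)$. Since $\rho>1/2$, both regimes occur, and they are separated by $p=1/(4\rho-1)$. The strict inequality comes from the term $Y_j$ in \eqref{eq:half}. That term measures the activity caused by hosts who stop paying for a link that the previous club already provides. In this sense, densification is due to hitchhiking.
\end{remark}

\section{Future Directions}

We have analyzed one arrival process, and several neighboring ones remain open. With identical agents, we required a single to wait for the incumbents. If he optimized in the middle of an avalanche, he could invite a whole club and make its hosts redundant, and our reduction would fail. What network results? One could also let a single keep his housewarming when his contact is not a host, so that the two found a club. Then no pairs are needed, but a club can be reached along several paths and the branches of an avalanche interfere. The same difficulty arises if a pair invites several incumbents.

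Our results do not cover $a/c\le1/2$. In that range a link needs at least three sponsors, so avalanches would have to spread in a different way.

Finally, we do not know the value of $\rho$. It would also be interesting to show that $q_j/\rho^j$ converges to a positive limit. This should remove the $\epsilon$ from the exponents in Theorem~\ref{thm:deg} and identify the constant in Theorem~\ref{thm:pa}.

\appendix
\section*{Appendix A}

\begin{proof}[\emph{\textbf{Proof of Fact~\ref{fact:yule}}}]
In a Yule process of rate $\theta$, generation $j$ has expected size $(\theta y)^j/j!$ at time $y$. Theorem~\ref{thm:rho} gives $q_{j+1}\gtrsim(\rho-\delta/\theta)^j$, and so
\[
\E Z(y)=\sum_{j\ge0}q_{j+1}\frac{(\theta y)^j}{j!}\gtrsim e^{(\beta-\delta)y}.
\]
The same theorem gives $Z\lesssim R$, where $R=\sum_D\rho^{|D|}\ge1$. Let $m_k(y)=\E R(y)^k$. This is finite, since $R$ is at most the size of the Yule process, which is geometrically distributed. Each $D$ increases $R$ by $\rho^{|D|+1}$ at rate $\theta$. Hence $m_1'=\beta m_1$ and $m_1=e^{\beta y}$. For $k\ge2$ and $0<x\le1$, we have $(R+x)^k-R^k\le x(kR^{k-1}+2^kR^{k-2})$. Therefore
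\[
m_k'\le k\beta m_k+2^k\beta m_{k-1}.
\]
If $m_{k-1}\lesssim e^{(k-1)\beta y}$, then $(e^{-k\beta y}m_k)'\lesssim e^{-\beta y}$, which is integrable. The bound $m_k\lesssim e^{k\beta y}$ follows by induction on $k$.
\end{proof}

\end{document}
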